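# Optimal Sample Complexity of Bayesian Optimisation under Any Compact Group of Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A known symmetry of the objective reduces the number of evaluations that Bayesian optimisation (BO) needs. We determine this reduction for Matérn kernels on compact manifolds and for every compact group $G$ of isometries. A single geometric quantity gives both the maximum information gain and the minimax sample complexity, up to constants that do not depend on $G$. For finite groups in dimension $m$ and smoothness $\nu$, the sample complexity scales as $|G|^{-1-m/(2\nu)}$. This closes the gap left by Brown, Cioba and Bogunovic, and removes their logarithmic factors and their spectral assumption. On the sphere we also find the exact range of accuracies in which this law holds for all groups of a given order, and the leading constant of the information gain. For continuous groups we compute the rate in every case. In contrast to regression, it can be dictated by orbits of total measure zero.

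## 1 Introduction

BO is used when every evaluation of the objective requires an experiment or a long simulation. Many such objectives have symmetries. Identical components can be exchanged, or a device can be turned about its axis, without changing the outcome. One observation then gives the value on a whole orbit, and we would like to know how many evaluations this saves.

Brown, Cioba and Bogunovic [1] studied this question for a finite group $G$ acting on the sphere $\mathbb S^m$. Under a condition on the spectra of the group elements, they bounded the information gain of the symmetrised Matérn-$\nu$ kernel by $\tilde O(|G|^{-1}T^{m/(2\nu+m)})$. They placed the number of samples needed for accuracy $\epsilon$ between
$$\Omega\big(|G|^{-1-\frac m\nu}\,\epsilon^{-2-\frac m\nu}\big)\qquad\text{and}\qquad\tilde O\big(|G|^{-1-\frac m{2\nu}}\,\epsilon^{-2-\frac m\nu}\big).$$
These bounds differ by a power of $|G|$. They are also asymptotic for a fixed group, so they do not say when the saving sets in, and they do not cover continuous symmetries.

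We resolve all three points. An invariant peak must be repeated along an orbit, so its norm is determined by the volume of a tube around that orbit. The narrowest affordable peak therefore has a width that varies over the domain. We show that counting such peaks gives the complexity of the problem, and then we evaluate the count.

### 1.1 Related work

**Invariant kernel methods.** Group-averaged kernels are developed in [2]. Their benefit in regression is quantified for finite groups in [3], and for Lie groups in [4], where it is expressed through the dimension and volume of the quotient.

**Optimisation with symmetries.** The closest work is [1], whose model we adopt. An alternative to averaging the kernel is proposed in [5], and Lipschitz bandits with a finite symmetry group are analysed in [6]. Dorn, Chen and Xie [7] study cumulative regret on manifolds and on quotients by finite groups acting freely. For such quotients their volume factor points to the power of $|G|$ in the upper bound of [1]. Actions with fixed points, such as permutations, and groups of positive dimension are outside their scope.

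**Regret bounds for Bayesian optimisation.** Information gain entered regret analysis in [8]. The bound of [9], on which [1] builds, assumes uniformly bounded eigenfunctions. Janz, Akhavan and Tsybakov [10] avoid this assumption and obtain the exact order for Matérn kernels on the cube. Simple regret is bounded above in [11] and below in [12, 13]. Ma and Scarlett [14] relate minimax cumulative regret to information gain for general kernels, up to logarithms. None of these works determines the dependence on a group.

**Techniques.** We pass from sampling inequalities to Gram eigenvalues as in [10], and our testing argument is that of [13]. Our algorithm combines local polynomial models [15] with median elimination [16]. Counting disjoint translates of a ball is a classical way to improve Sobolev inequalities under symmetry [17], and approximation on cells of varying size goes back to [18]. We also use the ordering of slice representations from [19] and the concavity argument of optimal design [20].

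### 1.2 Contributions

- We prove matching, non-asymptotic bounds on information gain and sample complexity, with the same constants for all compact groups (Theorems 1 and 2).
- We close the gap of [1] for finite groups, and show that on the sphere the cyclic rotation groups are, up to constants, the least helpful groups of their order (Theorem 3).
- We show that a finite group asymptotically divides the information gain on the sphere by exactly $|G|$ (Theorem 4).
- We compute the exponent and the logarithmic factor of the rate for every compact group (Theorem 5).

## 2 Problem statement

Let $\mathcal X$ be a compact connected smooth Riemannian manifold without boundary, of dimension $m\ge1$. We normalise its volume and the diameter of its geodesic distance $\rho$ to one. Closed balls are written $\mathcal B(x,r)$. Fix $\nu>0$ and put
$$s=\nu+m/2.$$

Let $k$ be a kernel whose reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^s(\mathcal X)$, with an equivalent norm $\|\cdot\|$. This holds for the intrinsic Matérn-$\nu$ kernel [21], and for the Euclidean Matérn-$\nu$ kernel restricted to an embedded manifold [22].

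Let $G$ be any closed group of isometries of $\mathcal X$ such that $k(gx,gy)=k(x,y)$ for $g\in G$. It is a compact Lie group, possibly finite, and it acts unitarily on the RKHS. Averaging over the Haar probability measure is therefore the orthogonal projection onto the subspace $\mathcal H_G$ of invariant functions. This subspace has reproducing kernel
$$k_G(x,y)=\int_G k(gx,y)\,dg.$$
For finite $G$ this is the kernel of [1], whose dimension $d$ is our $m+1$.

The objective is an unknown $f\in\mathcal H_G$ with $\|f\|\le B$. A possibly randomised learner chooses points $x_t$ adaptively and observes $f(x_t)$ plus independent centred $\sigma$-sub-Gaussian noise, where $\sigma\ge0$. It then reports a point $\hat x$, whose *simple regret* is $\max f-f(\hat x)$.

The *sample complexity* $T_G(\epsilon,\delta)$ is the smallest query budget with which some learner has simple regret at most $\epsilon$ with probability at least $1-\delta$, for every such objective and noise. For a fixed $\lambda>0$, the *maximum information gain* is
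$$\gamma_T^G=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\lambda^{-1}[k_G(x_i,x_j)]_{i,j}\big).$$

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\mathcal X$, $k$ and $\lambda$. They do not depend on $G$ unless we say so or write $\asymp_G$.

## 3 Sample complexity bounds for compact groups of invariances

### 3.1 Optimisation at the resolution of the group

Write $\rho_G(x,y)=\min_g\rho(gx,y)$ for the distance between orbits, and $\Delta_G=\max\rho_G$ for the diameter of the quotient. The tube around an orbit and its volume are
$$U(x,r)=\{y:\rho_G(x,y)\le r\},\qquad V(x,r)=\operatorname{vol}U(x,r).$$
For $\eta>0$, let $r_\eta(x)$ be the largest solution $r$ of $r^{2s}=\eta^2V(x,r)$. Define the *peak number*
$$N_G(\eta)=\int_{\mathcal X}\frac{dx}{V(x,r_\eta(x))}=\eta^2\int_{\mathcal X}r_\eta(x)^{-2s}\,dx.\tag{1}$$

We approximate the objective by local polynomials. Let $p=\lfloor s\rfloor+1$. In the closed unit ball $\mathbb B\subset\mathbb R^m$, fix nodes $u_1,\dots,u_D$ at which interpolation by polynomials of degree less than $p$ is uniquely solvable. Let $L$ be the norm of this interpolation operator from $\ell^\infty$ to $L^\infty(\mathbb B)$.

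**Proposition 1 (Cells and peaks).** *For $0<\eta\le1$ there are points $z_1,\dots,z_n$, with $n\asymp N_G(\eta)$, for which the following hold. Put $r_i=r_\eta(z_i)$ and $\chi_i(u)=\exp_{z_i}(5r_iu)$, using any orthonormal frame at $z_i$.*

*(a) The tubes $U_i=U(z_i,r_i)$ are disjoint, and every orbit meets one of the cells $\chi_i(\mathbb B)$.*

*(b) For $f\in\mathcal H_G$, the interpolant $P_i$ of $f\circ\chi_i$ satisfies $\sup_{\mathbb B}|f\circ\chi_i-P_i|\le C_1\eta\|f\|$, where $C_1\geq1$ is a constant.*

*(c) There are invariant functions $\phi_i:\mathcal X\to[0,1]$ that vanish outside $U_i$, with $\phi_i(z_i)=1$ and $\|\phi_i\|\lesssim1/\eta$.*

*Proof.* See Appendix A.2.

An *$(a,b)$-estimate* $\hat P_i$ is obtained by querying each point $\chi_i(u_1),\dots,\chi_i(u_D)$ a number
$$1+\lfloor2L^2\sigma^2a^{-2}\log(2D/b)\rfloor$$
of times and interpolating the sample means. Every estimate uses fresh queries.

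> **Algorithm 1: Median elimination over cells**
>
> **Input:** $G,B,\sigma,\epsilon,\delta$.
>
> 1. Let $S$ index the cells of Proposition 1 for $\eta=\epsilon/(4C_1B)$.
> 2. For $j=1,2,\dots$, while $|S|>1$:
>    - Set $\epsilon_j=\frac{\epsilon}{32}(\frac34)^{j-1}$ and $\delta_j=2^{-j}\delta/6$.
>    - Form an $(\epsilon_j,\delta_j)$-estimate for every $i\in S$.
>    - Keep the $\lceil|S|/2\rceil$ cells with the largest values of $\max_{\mathbb B}\hat P_i$.
> 3. Form an $(\epsilon/8,\delta/2)$-estimate for the last cell $i$, and return $\chi_i(\arg\max_{\mathbb B}\hat P_i)$.

### 3.2 Upper bounds on sample complexity

Define
$$\Gamma_G(T)=\log(1+T)+\inf_{0<\eta\le1}\{N_G(\eta)+T\eta^2\}.$$

**Theorem 1 (Upper bound for every compact group).** *For all $T\ge1$ we have $\gamma_T^G\lesssim\Gamma_G(T)$. For $0<\epsilon\le B$ and $0<\delta\le1/4$, Algorithm 1 gives*
$$T_G(\epsilon,\delta)\lesssim N_G(\epsilon/B)\Big(1+\frac{\sigma^2}{\epsilon^2}\log\frac1\delta\Big).$$
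*Expected simple regret at most $\epsilon$ is attained with $O\big(N_G(\epsilon/B)(1+\sigma^2/\epsilon^2)\big)$ queries.*

*Proof.* See Appendix A.3.

The proof uses only the inequality $\|f\|_{H^s}\lesssim\|f\|$. It therefore also covers the polynomial eigendecay kernels of [1]: if the eigenvalue on spherical harmonics of degree $l$ is $O(l^{-\beta})$ with $\beta>m$, take $2s=\beta$.

### 3.3 Lower bounds on sample complexity

**Theorem 2 (Matching lower bound).** *For all $T\ge1$ we have $\gamma_T^G\gtrsim\Gamma_G(T)$. For $0<\epsilon\le cB\Delta_G^s$ and $0<\delta\le1/4$, even with Gaussian noise,*
$$T_G(\epsilon,\delta)\gtrsim N_G(\epsilon/B)\Big(1+\frac{\sigma^2}{\epsilon^2}\log\frac1\delta\Big).$$
*In the same range, the bound of Theorem 1 for expected regret is optimal. For $\epsilon\ge CB\Delta_G^s$, no queries are needed.*

*Proof.* See Appendix A.4.

The bounds thus match jointly in $G,\epsilon,\delta,B$ and $\sigma$, up to a constant multiple of the accuracy at which the problem becomes trivial. It remains to evaluate $N_G$.

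### 3.4 Finite groups

On $\mathbb S^m$, let $SO(2)$ act by rotating the first two coordinates. For a finite group, put
$$\eta_G=|G|^{-\max\{\nu+1/2,\;s/2\}},$$
with an extra factor $\log^{-\nu/2}(e|G|)$ when $m=2\nu+2$.

**Theorem 3 (Optimal dependence on the order of the group).** *Let $G$ be finite.*

*(a) On every $\mathcal X$, we have $N_G(\eta)\gtrsim|G|^{-s/\nu}\eta^{-m/\nu}$ for $\eta\le1$. The reverse inequality holds for $\eta$ below a threshold depending on $G$.*

*(b) Let $\mathcal X=\mathbb S^m$ and let $k$ be a dot-product kernel. For all $\eta\le1$ and $T\ge1$,*
$$N_G(\eta)\lesssim|G|^{-s/\nu}\eta^{-m/\nu}+N_{SO(2)}(\eta),\qquad\gamma_T^G\lesssim\frac{T^{m/(2\nu+m)}}{|G|}+\gamma_T^{SO(2)}.$$
*The cyclic subgroups of $SO(2)$ attain both bounds up to constants.*

*(c) In the setting of (b), if $\epsilon\le cB\eta_G$ and $\delta\le1/4$, then*
$$T_G(\epsilon,\delta)\asymp|G|^{-1-\frac m{2\nu}}\Big(\frac B\epsilon\Big)^{m/\nu}\Big(1+\frac{\sigma^2}{\epsilon^2}\log\frac1\delta\Big).$$

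*Proof.* See Appendix A.5.

This improves the lower bound of [1] by the factor $|G|^{m/(2\nu)}$. The norm of $|G|$ disjoint copies of a peak grows like $|G|^{1/2}$, whereas the estimate used in [1] allows a factor $|G|$.

The threshold $\eta_G$ is the order of $\eta$ at which the two terms bounding $N_G$ in (b) cross. Since cyclic groups attain that bound, no threshold of larger order is valid for all groups of a given size.

For the information gain we can also identify the constant.

**Theorem 4 (Exact asymptotics).** *Let $k$ be a dot-product kernel on $\mathbb S^m$ whose eigenvalues $\mu_l>0$ on harmonics of degree $l$ satisfy $\mu_l\sim a\,l^{-2s}$, as for the intrinsic Matérn kernel. For every finite $G\le O(m+1)$, as $T\to\infty$,*
$$\gamma_T^G\sim\frac1{|G|}\cdot\frac{\pi}{m!\,\sin\frac{\pi m}{2\nu+m}}\Big(\frac{aT}\lambda\Big)^{\frac m{2\nu+m}}.$$

*Proof.* See Appendix A.6.

### 3.5 Continuous groups

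The *type* of a point $x$ is the isomorphism class $\tau=(H,W)$ of its stabiliser $H$ acting on the normal space $W$ to its orbit. Write $W^H$ for the subspace of fixed vectors. We write $\tau\prec\tau'$ if $\tau'$ is the type of some point of $W\setminus W^H$ under the action of $H$. This is a strict partial order, and only finitely many types occur in $\mathcal X$ (Appendix A.7). Put
$$\kappa(\tau)=\frac{\dim W^H}{s-\frac12\dim W}=\frac{2\dim W^H}{2\nu+\dim Gx}.$$
Let $\kappa$ be the largest value of $\kappa(\tau)$ over the types in $\mathcal X$. Let $\ell$ be the largest length of a chain $\tau_1\prec\dots\prec\tau_\ell$ of types in $\mathcal X$ that all attain this value.

**Theorem 5 (The rate for every compact group).** *If $G$ is not transitive, then for $\eta\le1$ and $T\ge2$,*
$$N_G(\eta)\asymp_G\eta^{-\kappa}\log^{\ell-1}(e/\eta),\qquad\gamma_T^G\asymp_GT^{\frac\kappa{\kappa+2}}(\log T)^{\frac{2(\ell-1)}{\kappa+2}}.$$
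*In particular, for fixed $B,\sigma>0$ and $\delta\le1/4$, the sample complexity has order $\epsilon^{-2-\kappa}\log^{\ell-1}(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* See Appendix A.7.

If $G$ is transitive, invariant functions are constant and $N_G=1$.

## 4 Examples

**Permutations.** Let the symmetric group permute the coordinates of $\mathbb S^{d-1}$. By Theorem 4, the ratio of the invariant to the ordinary information gain tends to exactly $1/d!$, for every $d\ge2$.

**Rotations.** Let $SO(j+1)$ rotate the first $j+1$ coordinates of $\mathbb S^m$, where $1\le j<m$. There are two types. Generic orbits are $j$-spheres, whose stabilisers act trivially on the normal space. The remaining points are fixed and form a sphere of dimension $m-j-1$. Hence
$$\kappa=\max\Big\{\frac{2(m-j)}{2\nu+j},\ \frac{m-j-1}\nu\Big\}.\tag{2}$$
The fixed points dominate when $j(m-j-1)>2\nu$. At equality $\ell=2$, and otherwise $\ell=1$. For $\nu=5/2$ this gives the following rates.

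| Action | Generic exponent | Fixed-point exponent | Sample complexity | $\gamma_T^G$ |
|---|---|---|---|---|
| $SO(2)$ on $\mathbb S^3$ | $2/3$ | $2/5$ | $\epsilon^{-8/3}$ | $T^{1/4}$ |
| $SO(2)$ on $\mathbb S^7$ | $2$ | $2$ | $\epsilon^{-4}\log(1/\epsilon)$ | $\sqrt{T\log T}$ |
| $SO(11)$ on $\mathbb S^{21}$ | $22/15$ | $4$ | $\epsilon^{-6}$ | $T^{2/3}$ |

In the last row the quotient has dimension $11$. Substituting this dimension for $m$ at fixed $s$, as in regression [4], would predict an information gain of $T^{11/26}$. The true rate is larger because peaks near the fixed points can be much narrower than elsewhere.

## 5 Limitations

The constants in Theorems 1–3 depend on the manifold, and hence on its dimension. We find the leading constant only for the information gain. Algorithm 1 needs $B$ and $\sigma$, and we do not analyse the cost of constructing its cells or test it empirically. We do not show that the maximum variance algorithm used in [1] attains our bound without logarithmic factors. Domains with boundary and cumulative regret are not treated.

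## 6 Conclusion

The volumes of tubes around orbits determine how much a known symmetry helps in BO. For finite groups they give the factor $|G|^{-1-m/(2\nu)}$ and the accuracy at which it takes effect. For continuous groups the rate depends on all orbit types, including those of measure zero.

## A Proofs

### A.1 Volumes of tubes

**Lemma 1.** *There is a constant $\alpha>0$ such that the following hold.*

*(i) For invariant $h\ge0$ and $r\le1$, we have $\int_{\mathcal B(x,r)}h\lesssim r^mV(x,r)^{-1}\int_{\mathcal X}h$.*

*(ii) For $0<r\le R$, we have $V(x,R)\lesssim(R/r)^mV(x,r)$.*

*(iii) For $0<r\le R\le\Delta_G$, we have $V(x,R)\gtrsim(R/r)^{\alpha s}V(x,r)$.*

*Proof.* Let $r\le1$, and take a maximal set $y_1,\dots,y_n\in Gx$ with mutual distances greater than $2r$. The balls $\mathcal B(y_i,r)$ are disjoint and lie in $U(x,r)$. The balls $\mathcal B(y_i,3R)$ cover $U(x,R)$. Thus $V(x,r)\asymp nr^m$ and $V(x,R)\lesssim nR^m$, which gives (ii). An invariant function has the same integral over each $\mathcal B(y_i,r)$, which gives (i). For $r>1$, both volumes in (ii) equal one.

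Now let $r\le\Delta_G/6$. Some point has $\rho_G$-distance at least $\Delta_G/2$ from $x$, so by connectedness there is $y$ with $\rho_G(x,y)=3r$. The tubes $U(x,r)$ and $U(y,r)$ are disjoint subsets of $U(x,4r)$. By (ii), $V(y,r)\gtrsim V(y,4r)\ge V(x,r)$. Hence $V(x,4r)\ge(1+c)V(x,r)$, and iteration gives (iii). ∎

Put $\psi(x,r)=r^sV(x,r)^{-1/2}$. Part (ii) and the monotonicity of $V$ give
$$c(R/r)^\nu\le\frac{\psi(x,R)}{\psi(x,r)}\le(R/r)^s\qquad(0<r\le R).\tag{3}$$
Part (ii) also gives $\psi(y,r)\asymp\psi(x,r)$ for $y\in U(x,5r)$.

By (3), the supremum of $\{r:r^{2s}\le\eta^2V(x,r)\}$ is positive and finite. Since $V$ is nondecreasing in $r$, limits from below and above show that equality holds at the supremum. So $r_\eta(x)$ exists and $\psi(x,r_\eta(x))=\eta$. It is upper semicontinuous in $x$, because $V$ is upper semicontinuous. It is nondecreasing in $\eta$ and in $G$, and is at most $\eta^{1/s}$. From (3),
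$$\psi(x,r)\lesssim\eta\implies r\lesssim r_\eta(x),\qquad\psi(x,r)\gtrsim\eta\implies r\gtrsim r_\eta(x).\tag{4}$$

By (1), $N_G(\eta)$ is nonincreasing in $\eta$ and in $G$. It equals one for $\eta\ge\Delta_G^s$. For $\eta\le\eta'$, (3) gives
$$(\eta'/\eta)^{1/s}\le r_{\eta'}(x)/r_\eta(x)\lesssim(\eta'/\eta)^{1/\nu}.$$
Applying Lemma 1 to the integrand in (1), we obtain
$$N_G(\eta)\lesssim(\eta'/\eta)^{m/\nu}N_G(\eta')\qquad(\eta\le\eta'),\tag{5}$$
$$N_G(\eta)\gtrsim(\eta'/\eta)^{\alpha}N_G(\eta')\qquad(\eta\le\eta'\le\Delta_G^s).\tag{6}$$

### A.2 Proof of Proposition 1: cells and peaks

#### A.2.1 The cells

Apply the $5r$ covering lemma in the orbit space to the tubes $U(x,r_\eta(x))$. It gives disjoint tubes $U(z_i,r_i)$ such that the tubes $U(z_i,5r_i)$ cover $\mathcal X$. Since $\chi_i(\mathbb B)=\mathcal B(z_i,5r_i)$, this proves (a).

For $y\in U(z_i,5r_i)$ we have $\psi(y,r_i)\asymp\eta$, so $r_\eta(y)\asymp r_i$ by (4). On this tube the integrand in (1) is therefore comparable to $1/V(z_i,r_i)$. Its integrals over $U(z_i,r_i)$ and over $U(z_i,5r_i)$ are both comparable to one. Disjointness and covering give $n\asymp N_G(\eta)$.

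#### A.2.2 Polynomial approximation

Let $\mathcal L$ be the nonnegative Laplace–Beltrami operator and let $\Lambda=(1+\mathcal L)^{1/2}$. We use two standard estimates for smooth $h$. Elliptic regularity gives $\|\nabla^ih\|_2\lesssim\|\Lambda^ih\|_2$ for each fixed $i$. The Sobolev inequality in rescaled normal coordinates gives
$$|\nabla^lh(y)|^2\lesssim\sum_{i=0}^{l+m}t^{2(i-l)-m}\int_{\mathcal B(y,t)}|\nabla^ih|^2\qquad(0<t\le1,\ 0\le l\le p).$$

Suppose that $h$ is invariant and is a combination of eigenfunctions of $\Lambda$ with eigenvalues below $2^{j+1}$, where $j\ge0$. The functions $|\nabla^ih|^2$ are invariant. Taking $t=2^{-j}$ and applying Lemma 1(i) gives
$$|\nabla^lh(y)|\lesssim2^{jl}\,V(y,2^{-j})^{-1/2}\,\|h\|_2.\tag{7}$$

For $f\in\mathcal H_G$, let $f_j$ be its spectral projection onto the eigenvalues in $[2^j,2^{j+1})$. Each $f_j$ is smooth and invariant, and $\|f_j\|_2\lesssim2^{-js}\|f\|$. The series $\sum_{j\ge0}f_j$ converges to $f$ in $H^s$, hence uniformly. By (7),
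$$|\nabla^lf_j(y)|\lesssim2^{jl}\psi(y,2^{-j})\|f\|.$$
For any $r>0$, the two sides of (3) now give
$$\sum_{2^{-j}\le r}|f_j(y)|\lesssim\psi(y,r)\|f\|\sum_{2^{-j}\le r}(2^jr)^{-\nu}\lesssim\psi(y,r)\|f\|,\tag{8}$$
$$r^p\sum_{2^{-j}>r}|\nabla^pf_j(y)|\lesssim\psi(y,r)\|f\|\sum_{2^{-j}>r}(2^jr)^{p-s}\lesssim\psi(y,r)\|f\|.\tag{9}$$

Take $r=r_i$ and $F=\sum_{2^{-j}>r}f_j$. On the $i$th cell, $\psi(y,r)\asymp\eta$. Along a geodesic with velocity $v$, the $p$th derivative of $F$ is $\nabla^pF(v,\dots,v)$. Taylor's theorem and (9) therefore show that $F\circ\chi_i$ is within $C\eta\|f\|$ of the polynomial
$$u\mapsto\sum_{l<p}\frac{(5r_i)^l}{l!}\nabla^lF(z_i)(u,\dots,u)$$
on $\mathbb B$. By (8), the same holds for $f\circ\chi_i$. Replacing this polynomial by the interpolant multiplies the error by at most $1+L$. This proves (b).

#### A.2.3 Invariant peaks

Let $\iota\le1$ be the injectivity radius and put $t=\iota r_i/2$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals one on $[0,1/4]$ and zero on $[1,\infty)$. Set
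$$J(y,z)=\theta\big(\rho(y,z)^2/t^2\big),\qquad\phi_i(y)=\frac{\int_{U(z_i,r_i/2)}J(y,z)\,dz}{\int_{\mathcal X}J(y,z)\,dz}.$$
This function is invariant and takes values in $[0,1]$. It equals one at $z_i$ and vanishes outside $U_i$.

The function $\rho^2$ is smooth where $\rho\le\iota/2$, and its gradient in $y$ has length $2\rho$. Hence $|\nabla_y^lJ|\lesssim t^{-l}$ for $l\le p$. Both integrals have $l$th derivatives of size $O(t^{m-l})$, and the denominator is comparable to $t^m$. So $|\nabla^l\phi_i|\lesssim r_i^{-l}$. Since $\phi_i$ is supported in $U_i$, interpolation of Sobolev norms gives
$$\|\phi_i\|\lesssim\|\phi_i\|_2^{1-s/p}\|\phi_i\|_{H^p}^{s/p}\lesssim r_i^{-s}V(z_i,r_i)^{1/2}=1/\eta.$$
This proves (c). ∎

### A.3 Proof of Theorem 1: upper bounds

#### A.3.1 Information gain

Write $k_x=k_G(x,\cdot)$. Fix $x_1,\dots,x_T$, and let $\zeta_1\ge\zeta_2\ge\dots$ be the eigenvalues of $\sum_tk_{x_t}\otimes k_{x_t}$. Its nonzero eigenvalues are those of the Gram matrix.

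For $\eta\le1$, let $E$ be the span of the functions $k_z$ over all nodes $z$ of all cells. Then $\dim E\le C_2N_G(\eta)$. Any $f\in\mathcal H_G$ orthogonal to $E$ vanishes at the nodes, so $\|f\|_\infty\le C_1\eta\|f\|$ by Proposition 1(a) and (b). Equivalently, every $k_x$ is within $C_1\eta$ of $E$. Ky Fan's principle gives
$$\sum_{i>C_2N_G(\eta)}\zeta_i\le\sum_t\operatorname{dist}(k_{x_t},E)^2\le C_1^2T\eta^2.\tag{10}$$

Let $\eta_*$ be the smallest of $1,\frac12,\frac14,\dots$ that satisfies $N_G(\eta)\le T\eta^2$, and put $N_*=N_G(\eta_*)$. The condition fails at $\eta_*/2$, so (5) gives $T\eta_*^2\asymp N_*$. Since $N_G(\eta)$ decreases and $T\eta^2$ increases with $\eta$,
$$\Gamma_G(T)\asymp\log(1+T)+N_*.\tag{11}$$

Put $n_j=C_2N_G(2^j\eta_*)$, and let $j_0\ge0$ be the first index with $2^{j_0}\eta_*\ge\Delta_G^s$. Then $2^{j_0}\eta_*\le1$ and $n_{j_0}=C_2$. We split $\sum_i\log(1+\zeta_i/\lambda)$ into three ranges.

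- The indices $i\le n_{j_0}$ contribute $O(\log(1+T))$, because $\zeta_1\le T\max_xk(x,x)$.
- The indices $i>n_0$ contribute $O(N_*)$, by (10).
- For $0\le j<j_0$, the block $n_{j+1}<i\le n_j$ has at most $C2^{-\alpha j}N_*$ indices, by (6). Its eigenvalues sum to at most $C4^jN_*$, by (10). By Jensen's inequality, and because $b\log(1+A/b)$ increases with $b$, the block contributes $O((j+1)2^{-\alpha j}N_*)$.

The last bounds are summable over $j$. Hence $\gamma_T^G\lesssim\Gamma_G(T)$.

#### A.3.2 Analysis of Algorithm 1

Let $v_i=\max_{\mathbb B}P_i$. By Proposition 1, each $P_i$ is within $\epsilon/4$ of $f\circ\chi_i$, and $\max_iv_i\ge\max f-\epsilon/4$.

Fix $t\ge1$. Call an $(a,b)$-estimate *accurate* if $\sup_{\mathbb B}|\hat P_i-P_i|\le ta$. By the sub-Gaussian tail bound at the $D$ nodes, it is inaccurate with probability at most
$$2D(b/2D)^{t^2}\le b\,2^{1-t^2}.$$

Condition on the set $S$ at the start of round $j$, and let $i^*$ maximise $v_i$ over $S$. By Markov's inequality and a union bound, with probability at least $1-3\delta_j2^{1-t^2}$ the estimate for $i^*$ is accurate and fewer than $|S|/2$ estimates are inaccurate. On this event some surviving cell $i$ is accurate. Either $i^*$ survives too, or $\max\hat P_i\ge\max\hat P_{i^*}$ and hence $v_i\ge v_{i^*}-2t\epsilon_j$.

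We have $\sum_j2\epsilon_j\le\epsilon/4$ and $\sum_j3\delta_j\le\delta/2$. So the elimination loses at most $t\epsilon/4$. An accurate final estimate loses at most another $t\epsilon/4$, and passing from $P_i$ back to $f$ loses at most $\epsilon/4$. Therefore
$$\Pr\big(\max f-f(\hat x)>t\epsilon\big)\le\delta\,2^{1-t^2}\qquad(t\ge1).$$
Taking $t=1$ proves the guarantee in probability. Integrating over $t$ bounds the expected regret by $2\epsilon$, so the inputs $\epsilon/2$ and $\delta=1/4$ give the guarantee in expectation.

Round $j$ involves at most $2^{2-j}n$ cells. The number of queries, including the final step, is thus at most a constant times
$$n\sum_{j\ge1}2^{-j}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big(\frac{16}9\Big)^j\Big(j+\log\frac1\delta\Big)\Big)\lesssim n\Big(1+\frac{\sigma^2}{\epsilon^2}\log\frac1\delta\Big).$$
Finally, $n\asymp N_G(\epsilon/B)$ by (5). ∎

### A.4 Proof of Theorem 2: lower bounds

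#### A.4.1 Information gain

Constant functions are invariant, so $k_G(x,x)\ge\|1\|^{-2}$. Querying one point $T$ times gives $\gamma_T^G\gtrsim\log(1+T)$.

Apply Proposition 1 at $\eta_*$ and keep $n'=\min\{n,T\}$ of the centres. Since $N_*\le T$, we have $n'\asymp N_*$. Let $K$ be their Gram matrix. The peak $\phi_i$ has inner product one with $k_{z_i}$ and is orthogonal to $k_{z_j}$ for $j\ne i$. So $k_{z_i}$ is at distance at least $1/\|\phi_i\|\gtrsim\eta_*$ from the span of the others, and $(\det K)^{1/n'}\gtrsim\eta_*^2$.

Query each retained centre $q=\lfloor T/n'\rfloor$ times, noting that $q\eta_*^2\gtrsim1$. Further queries cannot decrease the information gain. Minkowski's determinant inequality gives
$$2\gamma_T^G\ge\log\det(I+qK/\lambda)\ge n'\log(1+cq\eta_*^2)\gtrsim N_*.$$
With (11), this proves $\gamma_T^G\gtrsim\Gamma_G(T)$.

#### A.4.2 Distinguishing between instances

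Apply Proposition 1 at $\eta=C_3\epsilon/B$, with $C_3\ge1$ large enough that $\|\phi_i\|\le B/(6\epsilon)$. If the constant $c$ in the theorem is small, then $\eta\le\Delta_G^s$ and, by (6), $n\ge4$. By (5), $n\asymp N_G(\epsilon/B)$. Consider a successful learner with budget $T$, under Gaussian noise of variance $\sigma^2$.

First couple its runs on the objectives $0$ and $2\epsilon\phi_i$, using the same noise and internal randomness. If the run on $0$ neither queries nor reports a point of $U_i$, the two runs coincide and the second one fails. So the run on $0$ touches each $U_i$ with probability at least $3/4$. The tubes are disjoint, so $T+1\ge3n/4$, and hence $T\ge n/2$.

Now let $\sigma>0$. Following [13], compare $f=2\epsilon\phi_1$ with $f+4\epsilon\phi_i$ for $i\ge2$. Both have norm at most $B$. The event $\hat x\in U_1$ has probability at least $1-\delta$ under the first objective and at most $\delta$ under the second. Let $T_i$ count the queries in $U_i$. The chain rule and the data processing inequality for relative entropy give
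$$\frac{8\epsilon^2}{\sigma^2}\,\mathbb E_f[T_i]\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.$$
Summing over $i$ gives $T\ge(n-1)\sigma^2\log(1/\delta)/(32\epsilon^2)$. Together with $T\ge n/2$, this is the stated bound.

A learner with expected regret at most $\epsilon$ has regret at most $4\epsilon$ with probability at least $3/4$. After decreasing $c$, the bound in expectation follows from (5).

#### A.4.3 The trivial range

We may assume $\Delta_G>0$. Let $h=f_j-\int f_j$, with $f_j$ as in A.2.2. If $2^{-j}\ge\Delta_G$, then $V(y,2^{-j})=1$. Invariance and (7) give
$$\|h\|_2\le\max h-\min h\le\Delta_G\|\nabla h\|_\infty\le C_4\,2^j\Delta_G\|h\|_2,$$
where we take $C_4\ge1$. Thus $f_j$ is constant whenever $2^{-j}>C_4\Delta_G$. Applying (8) with $r=C_4\Delta_G$ gives $\max f-\min f\lesssim B\Delta_G^s$. So every point is $\epsilon$-optimal when $\epsilon\ge CB\Delta_G^s$. ∎

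### A.5 Proof of Theorem 3: finite groups

**Part (a).** We have $V(x,r)\lesssim|G|r^m$, so $r_\eta(x)^{2\nu}\lesssim|G|\eta^2$. Substituting in (1) gives the lower bound.

The fixed set of a nontrivial isometry has measure zero, so almost every $x$ has trivial stabiliser. For such $x$, we have $V(x,r)\asymp|G|r^m$ once $r$ is small. Hence
$$\limsup_{\eta\to0}\eta^{2+m/\nu}r_\eta(x)^{-2s}\lesssim|G|^{-s/\nu}.$$
The expression on the left is bounded uniformly in $x$ and $\eta\le1$, because $V(x,r)\gtrsim r^m$ for $r\le1$. The reverse Fatou lemma gives the upper bound.

**Part (b).** Jordan's theorem [23, §36] states that a finite subgroup of $GL_d(\mathbb C)$ has an abelian subgroup whose index is bounded in terms of $d$ alone. Under such a subgroup of $G$, the space $\mathbb R^{m+1}$ splits orthogonally into lines, on which it acts by signs, and planes, on which it acts by rotations. Let $A$ consist of its elements that act trivially on all these lines. Then $|A|\gtrsim|G|$. Let $\pi_i$ be the projection onto the $i$th plane, and let $K_i$ be the full rotation group of that plane.

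Fix $x$ and put $r=r_\eta(x)\le1$. There are two cases.

*Case 1: every $g\ne e$ in $A$ satisfies $\rho(gx,x)>2r$.* The balls $\mathcal B(gx,r)$ for $g\in A$ are disjoint. So $V(x,r)\gtrsim|G|r^m$, and $r^{2\nu}\gtrsim|G|\eta^2$.

*Case 2: some $g\ne e$ in $A$ satisfies $\rho(gx,x)\le2r$.* This element rotates some plane $i$ nontrivially, and one of its powers rotates that plane by an angle in $[\pi/2,3\pi/2]$. The sequence $\rho(g^jx,x)$ starts at zero, moves in steps of at most $2r$, and reaches $c|\pi_ix|$. It therefore visits $[6rl,6rl+2r]$ for every integer $0\le l\le c|\pi_ix|/(6r)$. The corresponding points are more than $2r$ apart, so
$$V(x,r)\gtrsim r^m(1+|\pi_ix|/r).$$
The orbit $K_ix$ is a circle of radius $|\pi_ix|$, so its $r$-tube has volume at most a constant times the right side. Applying (4) to $K_i$ gives $r\gtrsim r_\eta^{K_i}(x)$, where the superscript indicates the group.

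In both cases,
$$\eta^2r_\eta(x)^{-2s}\lesssim|G|^{-s/\nu}\eta^{-m/\nu}+\sum_i\eta^2r_\eta^{K_i}(x)^{-2s}.$$
Each $K_i$ is conjugate to $SO(2)$, so integration proves the bound on $N_G$. If $G\le SO(2)$, the reverse bound follows from (a) and monotonicity in the group.

For the information gain, note that $|G|^{-s/\nu}\eta^{-m/\nu}$ and $T\eta^2$ both equal $T^{m/(2s)}/|G|$ at $\eta=(|G|\,T^{\nu/s})^{-1/2}$. To bound $\Gamma_G(T)$, take the larger of this $\eta$ and a near-minimiser for $\Gamma_{SO(2)}(T)$. This gives
$$\Gamma_G(T)\lesssim T^{m/(2s)}/|G|+\Gamma_{SO(2)}(T).$$
For $G\le SO(2)$, the reverse inequality again follows from (a) and monotonicity. Theorems 1 and 2 transfer both inequalities to $\gamma_T^G$.

**Part (c).** For $m\ge2$, Theorem 5 and (2) give
$$N_{SO(2)}(\eta)\asymp\eta^{-2(m-1)/(2\nu+1)}+\eta^{-(m-2)/\nu},$$
with an extra factor $\log(e/\eta)$ when $m=2\nu+2$. The formula also holds for $m=1$, where $N_{SO(2)}=1$. The proof of Theorem 5 does not use Theorem 3.

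The first power is at most $|G|^{-s/\nu}\eta^{-m/\nu}$ exactly when $\eta\le|G|^{-\nu-1/2}$, and the second exactly when $\eta\le|G|^{-s/2}$. When $m=2\nu+2$, the condition becomes $\eta^{2/\nu}\log(e/\eta)\lesssim|G|^{-s/\nu}$. In all cases it amounts to $\eta\lesssim\eta_G$.

Finally, $1=V(x,\Delta_G)\lesssim|G|\Delta_G^m$ and $s/m\le\nu+1/2$. Hence $\eta_G\lesssim\Delta_G^s$, so Theorems 1 and 2 both apply. ∎

### A.6 Proof of Theorem 4: the leading constant

#### A.6.1 The uniform design

Put $u=T/\lambda$ and $R=(au)^{1/(2s)}$. Let $d_l\sim2l^{m-1}/(m-1)!$ be the dimension of the space of harmonics of degree $l$. Let $Q_l$ be the corresponding Gegenbauer polynomial, normalised by $Q_l(1)=1$.

Laplace's formula states that $Q_l(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^l$, where $\omega$ is a coordinate of a uniform point of $\mathbb S^{m-1}$. Hence $|Q_l|\le1$. Summing a geometric series also gives $|\sum_{l\le n}Q_l(t)|\le2/(1-t)$ for $t<1$.

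For $h_0(z)=\log(1+z)$ and $h_1(z)=z/(1+z)$, define
$$\Psi_j(t)=\sum_lh_j(u\mu_l)d_lQ_l(t),\qquad w_j(y)=\frac{2y^{m-1}}{(m-1)!}h_j(y^{-2s}),\qquad I_j=\int_0^\infty w_j.$$
By dominated convergence, the functions $y\mapsto R^{1-m}h_j(u\mu_{\lfloor Ry\rfloor})d_{\lfloor Ry\rfloor}$ tend to $w_j$ in $L^1(0,\infty)$. Thus $|\Psi_j(t)|\le\Psi_j(1)\sim I_jR^m$.

Approximate $w_j$ in $L^1$ by a compactly supported step function $\tilde w$. The bound on partial sums gives $\sum_l\tilde w(l/R)Q_l(t)=O_{\tilde w}(1/(1-t))$. The approximation error can be made arbitrarily small, so $\Psi_j(t)=o(R^m)$ uniformly on compact subsets of $[-1,1)$.

Let $Z$ be the set of points with nontrivial stabiliser, and let $Z_b$ be its open $b$-neighbourhood. The set $Z$ is closed and has measure zero. The functions
$$e_j(x)=\frac1{|G|}\sum_{g\in G}\Psi_j(\langle gx,x\rangle)$$
are $O(R^m)$ everywhere, and $R^{-m}e_j\to I_j/|G|$ uniformly outside each $Z_b$. Hence $\int e_j\sim I_jR^m/|G|$.

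The operator $\Sigma=\int k_x\otimes k_x\,dx$ on $\mathcal H_G$ has eigenvalue $\mu_l$ on the invariant harmonics of degree $l$. By the addition formula, the $L^2$ projection onto these harmonics has kernel $|G|^{-1}\sum_gd_lQ_l(\langle gx,y\rangle)$. Therefore
$$\log\det(I+u\Sigma)=\int e_0,\qquad u\langle k_x,(I+u\Sigma)^{-1}k_x\rangle=e_1(x).$$
Integration by parts gives $I_0=2\pi/(m!\sin\frac{\pi m}{2s})$. It remains to show that $2\gamma_T^G=\int e_0+o(R^m)$. For a given design, write $S=\lambda^{-1}\sum_tk_{x_t}\otimes k_{x_t}$.

#### A.6.2 Lower bound

By [24], whenever $T\ge C_mt^m$ there are $T$ points of $\mathbb S^m$ whose equally weighted average integrates all polynomials of degree at most $t$ exactly. Take $t=2n$ with $n\asymp T^{1/m}$. Then $S$ and $u\Sigma$ have the same compression to the invariant polynomials of degree at most $n$. Consequently
$$2\gamma_T^G\ge\int e_0-u\sum_{l>n}\mu_ld_l=\int e_0-O(T^{1-2\nu/m}).$$
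The error is $o(R^m)$, because $1-2\nu/m<m/(2s)$.

#### A.6.3 Upper bound

Split an arbitrary design into its points outside and inside $Z_b$. By Fischer's inequality, the log-determinant is at most the sum of those of the two parts. For the outside part, concavity of $\log\det$ gives
$$\begin{aligned}\log\det(I+S)&\le\log\det(I+u\Sigma)+\operatorname{tr}\big[(I+u\Sigma)^{-1}(S-u\Sigma)\big]\\&\le\int e_0+\sup_{x\notin Z_b}e_1(x)-\int e_1=\int e_0+o(R^m).\end{aligned}$$

For the inside part we may replace $k_G$ by $k$, since $k-k_G$ is positive semidefinite. For the trivial group, $r_\eta\asymp\eta^{1/\nu}$ and the peak number is comparable to $\eta^{-m/\nu}$. So (10) and the bound $\zeta_1\lesssim T$ imply $\zeta_i\lesssim Ti^{-2s/m}$.

For small $\eta$, at most $C\operatorname{vol}(Z_{2b})\eta^{-m/\nu}$ cells meet $Z_b$. Repeating the proof of (10) with only their nodes shows that the eigenvalues beyond an index of this order sum to $O(T\eta^2)$. Take $\eta=\xi R^{-\nu}$ with $\xi>0$ fixed. For large $T$, the inside part then contributes at most
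$$R^m\Big(C\xi^2+\int_0^{C\operatorname{vol}(Z_{2b})\xi^{-m/\nu}}\log(1+Cy^{-2s/m})\,dy\Big).$$
Divide by $R^m$, and let $T\to\infty$, then $b\to0$, then $\xi\to0$. ∎

### A.7 Proof of Theorem 5: compact groups

In this section constants may depend on the action.

#### A.7.1 Types and linear models

We use the slice theorem [25, Chapter VI]. If $x$ has type $\tau=(H,W)$, then $[g,w]\mapsto g\exp_xw$ is an equivariant diffeomorphism from a neighbourhood of the zero section of $G\times_HW$ onto a neighbourhood of $Gx$.

The point $[g,w]$ has the same type as $w$ has under $H$. Types in $W$ are unchanged by dilations and by translations along $W^H$. So the types in a small tube around $Gx$ are exactly $\tau$ and the types $\tau'\succ\tau$.

It follows that the types occurring in an open invariant set form an upward closed set. Applied to $W\setminus W^H$, this shows that $\prec$ is transitive. If $\tau\prec\tau'$, the group of $\tau'$ is a proper closed subgroup of $H$. It has smaller dimension, or the same dimension and fewer components. Thus $\prec$ is strict, and we can use induction on the dimension and number of components of $H$. This induction, with compactness of the unit sphere of $(W^H)^\perp$, shows that finitely many types lie above $\tau$. By compactness, $\mathcal X$ has finitely many types.

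For a type $\tau=(H,W)$, define $V^\tau$ and $r_\eta^\tau$ as in Section 3.1, using the linear action, Lebesgue measure and the same $s$. Since $\dim W\le m$, Lemma 1(ii), (3) and (4) hold with the same proofs. Write $w=w_0+w_1$ with $w_0\in W^H$ and $w_1\perp W^H$. Put
$$M_\tau(E;\eta)=\eta^2\int_Er_\eta^\tau(w)^{-2s}\,dw,\qquad M_\tau(\eta)=M_\tau(\Omega;\eta),\qquad\Omega=\{|w_0|\le1,\ |w_1|\le1\}.$$
These integrals are nonincreasing in $\eta$ and satisfy (5), since both properties hold for the integrands.

Let $a=s-\frac12\dim W>0$. From $V^\tau(tw,tr)=t^{\dim W}V^\tau(w,r)$ we get $r_\eta^\tau(tw)=t\,r^\tau_{\eta t^{-a}}(w)$. Hence
$$M_\tau(tE;\eta)=M_\tau(E;\eta t^{-a}).\tag{12}$$
In particular, $M_\tau(E;\eta)\asymp M_\tau(\eta)$ for each fixed bounded neighbourhood $E$ of zero.

**Lemma 2 (Localisation).** *Let $E$ be a compact invariant subset of $\mathcal X$ or of a linear model. Suppose that every type occurring in $E$ occurs at an interior point of $E$. Then for $\eta\le1$,*
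$$\eta^2\int_Er_\eta^{-2s}\asymp\sum_{\tau\text{ occurring in }E}M_\tau(\eta).$$

*Proof.* Write $G$ for the acting group, and let $x$ have type $\tau=(H,W)$. Give $G\times_HW$ the quotient of the product of a bi-invariant metric and the Euclidean metric. Give it also the image of the product of Haar and Lebesgue measure, which is a smooth positive density. Its orbit space is then $W/H$, both as a metric space and as a measure space.

On a compact tube, any two smooth metrics are comparable, as are any two smooth positive densities. Shortest paths between orbits sufficiently close to $Gx$ stay in such a tube. So near $Gx$, the slice map changes distances between orbits and volumes of invariant sets by bounded factors. With Lemma 1(ii), this gives
$$V(\exp_xw,r)\asymp V^\tau(w,r)$$
for small $|w|$ and $r$. By (4), $r_\eta(\exp_xw)\asymp r_\eta^\tau(w)$ for small $|w|$ and $\eta$.

Hence the integral of $\eta^2r_\eta^{-2s}$ over any fixed, sufficiently small tube around $Gx$ is comparable to $M_\tau(\eta)$. This holds for small $\eta$, and extends to all $\eta\le1$ by (5). Covering $E$ by finitely many such tubes gives the upper bound. Choosing one tube inside $E$ for each type gives the lower bound. ∎

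#### A.7.2 Induction on the stabiliser

For a finite upward closed set $\mathcal T$ of types, put
$$\Phi_{\mathcal T}(\eta)=\eta^{-\kappa_{\mathcal T}}\log^{\ell_{\mathcal T}-1}(e/\eta),$$
where $\kappa_{\mathcal T}$ and $\ell_{\mathcal T}$ are defined from $\mathcal T$ as in Section 3.5. A chain lies in any upward closed set that contains its least element. Hence $\Phi_{\mathcal T\cup\mathcal T'}\asymp\Phi_{\mathcal T}+\Phi_{\mathcal T'}$. We claim that
$$M_\tau(\eta)\asymp\Phi_{\{\tau'\,:\,\tau'\succeq\tau\}}(\eta)\qquad(\eta\le1).\tag{13}$$

Let $q=\dim W^H$, so that $\kappa(\tau)=q/a$. If $W=W^H$, then $V^\tau(w,r)$ is a constant times $r^q$. So $r_\eta^\tau\asymp\eta^{1/a}$ and $M_\tau(\eta)\asymp\eta^{-q/a}$, as claimed.

Otherwise, let $E=\{|w_0|\le1,\ \frac12\le|w_1|\le1\}$. Its types are exactly those strictly above $\tau$, and each occurs in its interior. Let $\kappa'$ and $\ell'$ be the parameters of this set of types. Lemma 2 and the induction hypothesis give
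$$M_\tau(E;\eta)\asymp\eta^{-\kappa'}\log^{\ell'-1}(e/\eta).$$

The integrand does not depend on $w_0$. So its integral over $\Omega\setminus E$ is $2^q$ times its integral over $\frac12\Omega$. By (12),
$$M_\tau(\eta)=M_\tau(E;\eta)+2^qM_\tau(2^a\eta).$$
Iterating this identity from $\eta=2^{-an}$ gives
$$M_\tau(2^{-an})\asymp2^{a\kappa(\tau)n}\Big(1+\sum_{i=1}^n2^{a(\kappa'-\kappa(\tau))i}\,i^{\ell'-1}\Big).$$
There are three cases.

- If $\kappa'<\kappa(\tau)$, the sum is bounded, and only $\tau$ attains the largest exponent.
- If $\kappa'>\kappa(\tau)$, the sum is comparable to its last term, and $\tau$ belongs to no maximising chain.
- If $\kappa'=\kappa(\tau)$, the sum is comparable to $n^{\ell'}$, and $\tau$ lengthens the longest maximising chain by one.

In each case (13) holds at $\eta=2^{-an}$, and therefore for all $\eta\le1$ by monotonicity.

Lemma 2 with $E=\mathcal X$ now gives the formula for $N_G$. A maximal type has $W=W^H$. Moreover $W\ne0$, since otherwise an orbit would be open and closed and $G$ would be transitive. So $\kappa>0$.

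The terms $N_G(\eta)$ and $T\eta^2$ balance at $\eta^{\kappa+2}\asymp T^{-1}\log^{\ell-1}T$. Theorems 1 and 2 then give the stated information gain and sample complexity. ∎
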